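\documentclass[11pt,reqno]{amsart}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\us}{\underline{s}}

\title[Comonotone Efficiency by Logit Sharing]{Comonotone Efficiency with Law-Invariant Positively Homogeneous Monetary Utilities:\\ A Proof by Logit Sharing}
\author{Claude}
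\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short and elementary proof of a theorem of Ghossoub and Zhu on exchange economies with finitely many agents, bounded endowments, and law-invariant positively homogeneous monetary utilities. The theorem says that a certain minimization problem over the agents' distortion functions has a solution, and that a comonotone Pareto optimum gives almost every layer of the aggregate endowment to the agents who value it most under any such solution. We replace the maximum in that problem by a log-sum-exp function. The gradient of this function is itself a comonotone allocation, and the first-order condition shows that this allocation is nearly efficient. The theorem then follows from one chain of inequalities. The argument needs no minimax or separation theorem, no topology on allocations, and no existence theorem for Pareto optima.
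\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Agents who value the same risk differently can gain by trading it, and the theory of risk sharing asks who should end up holding which part. For risk-averse expected-utility maximizers, the answer of \citet{borch} and \citet{wilson} is that each efficient share rises with the aggregate endowment. \citet{LM} trace this comonotonicity to risk aversion alone, and \citet{JST08} and \citet{FS} show that comonotone optima exist for law-invariant monetary utilities. A comonotone allocation cuts the aggregate endowment into layers and divides each layer among the agents. When every agent has a concave dual utility in the sense of \citet{yaari}, the efficient division is explicit: a layer goes to those whose distortion function gives it the highest value. See \citet{JST08}, \citet{LY}, and \citet{liu}.

\medskip

\citet[Theorem 4.15]{GZ} extend this rule, as a necessary condition, to all law-invariant positively homogeneous monetary utilities.\footnote{References to this work follow the numbering of arXiv:2406.02712.} Each agent now has a set of distortions, and the relevant ones are selected by an auxiliary minimization problem. Their proof views welfare maximization as a zero-sum game between allocations and distortions, and applies a sequential variant of the minimax theorem of \citet{sion}. \citet[Theorem 3.3]{GZC} use the same method for robust distortion risk measures, with heterogeneous beliefs and without any concavity requirement on the distortions. These two arguments are the closest earlier work, and we know of no simpler proof. Among later developments, \citet{TGP} obtain a multi-period characterization, and \citet{BBL} treat constrained and robust layer sharing on a finite grid by linear programming duality.

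\medskip

In this paper, we prove the theorem of Ghossoub and Zhu in full (Theorem \ref{thm:main}) by a direct construction. We smooth the auxiliary problem, take a minimizer, and divide each layer in proportion to the exponentials of the agents' valuations. One differentiation shows that the minimizing distortions are, for every agent at once, the worst case for the resulting share (Proposition \ref{prop:logit}). This step takes the place of the minimax argument and of everything needed to set it up. The only compactness result used is Helly's selection theorem, which the original proof also uses for the auxiliary problem.

\medskip

The smoothing device is classical. It is standard in nonsmooth optimization \citep{nesterov}, it gives a variational proof of Gordan's theorem of the alternative \citep[Section 2.2]{BL}, and exponential weights underlie the proof of von Neumann's minimax theorem by \citet{FrS}. Our contribution is to apply it layer by layer, where the gradient of the smoothed objective is a feasible allocation. The three lemmas of Section \ref{sec:comonotone} are known, and we prove them so that the whole argument can be checked here. The proof of part (i) of the theorem is that of Ghossoub and Zhu.

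\medskip

Section \ref{sec:formulation} describes the economy, and Section \ref{sec:comonotone} expresses comonotone allocations in terms of layers. Section \ref{sec:main} states the theorem and the construction, and compares the two proofs. Section \ref{sec:conclusion} concludes. The main proofs are in Appendix \ref{app:proofs}.

\section{Problem Formulation}
\label{sec:formulation}

Fix an atomless probability space $(\Omega,\mathcal{F},\Pr)$, and write $\X:=L^\infty(\Omega,\mathcal{F},\Pr)$. Agent $i\in\N:=\{1,\ldots,n\}$ has an endowment $X_i\in\X$ and a utility functional $U_i:\X\to\R$. An \emph{allocation} is a vector $\{Y_i\}_{i=1}^n\in\X^n$ whose sum is $S:=\sum_{i=1}^nX_i$. Put
\[
\us:=\operatorname{ess\,inf}S,\qquad R:=S-\us,\qquad m:=\operatorname{ess\,sup}R,\qquad p(x):=\Pr(S>\us+x).
\]
We choose a version of $R$ with values in $[0,m]$. Note that $p(x)=0$ for $x\ge m$.

Finitely many random variables are \emph{comonotone} if there is an event of probability one on which any two of them, say $Y$ and $Z$, satisfy $[Y(\omega)-Y(\omega')]\,[Z(\omega)-Z(\omega')]\ge0$ for all $\omega,\omega'$.

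\begin{definition}
An allocation $\{Y_i^*\}_{i=1}^n$ is:
\begin{itemize}
\item \textbf{Individually Rational} (IR) if $U_i(Y_i^*)\ge U_i(X_i)$ for each $i\in\N$.
\item \textbf{Comonotone Pareto Optimal} (CPO) if it is comonotone and IR, and no comonotone IR allocation gives every agent at least the same utility and some agent more.
\end{itemize}
\end{definition}

A functional $U:\X\to\R$ is \emph{translation invariant} if $U(Z+c)=U(Z)+c$ for all $Z\in\X$ and $c\in\R$. It is a \emph{monetary utility} if it is also monotone and concave. It is \emph{positively homogeneous} if $U(tZ)=t\,U(Z)$ for $t\ge0$, and \emph{law-invariant} if $U(Z)$ depends only on the distribution of $Z$. A \emph{distortion} is a non-decreasing map $T:[0,1]\to[0,1]$ with $T(0)=0$ and $T(1)=1$. The associated Choquet integral is
\[
\int Z\,dT\circ\Pr:=\int_0^\infty T(\Pr(Z>t))\,dt+\int_{-\infty}^0\big[T(\Pr(Z>t))-1\big]\,dt.
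\]

The following assumption is in force throughout.

\begin{assumption}
\label{as:rep}
For each $i\in\N$, the functional $U_i$ is translation invariant, and $\T_i$ is a non-empty convex set of distortions, sequentially closed under pointwise convergence, such that
\[
U_i(Z)=\inf_{T\in\T_i}\int Z\,dT\circ\Pr\quad\text{for every $Z\in\X$ comonotone with $S$.}
\]
\end{assumption}

\begin{remark}
\label{rmk:kusuoka}
The hypothesis of \citet[Theorem 4.15]{GZ} is that each $U_i$ is a law-invariant positively homogeneous monetary utility, and that $\T_i$ is a set as above whose elements are convex. It is therefore a special case of Assumption \ref{as:rep}.

For completeness, we recall why such sets exist. By Kusuoka's representation, a utility $U$ of this kind is the infimum of the Choquet integrals over some family of convex distortions.\footnote{See \citet{kusuoka} and \citet[Corollary 4.3]{dana}. The Fatou property is automatic here, by \citet{JST06} and \citet{svindland}.} Enlarge this family to all convex distortions $T$ such that $\int Z\,dT\circ\Pr\ge U(Z)$ for every $Z\in\X$. The infimum is unchanged. The enlarged family is convex because the integral is affine in $T$, and sequentially closed by bounded convergence.
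\end{remark}

\section{Comonotone Allocations}
\label{sec:comonotone}

Let $\M$ be the set of measurable maps $h=(h_1,\ldots,h_n):\R_+\to[0,1]^n$ with $\sum_{i=1}^nh_i\equiv1$. We call $h_i(x)$ the \emph{share} of agent $i$ in the layer at height $x$, and write
\[
g_i^h(x):=\int_0^xh_i(z)\,dz,\qquad W(h):=\sum_{i=1}^nU_i\big(g_i^h(R)\big).
\]
The functions $g_i^h:\R_+\to\R_+$ are non-decreasing and sum to the identity. The three lemmas below are familiar from \citet[Proposition 4.5]{denneberg}, \citet[Lemma 2.1]{zhuang}, and \citet[Proposition 1]{ELW}, respectively.

\begin{lemma}
\label{lem:shares}
The comonotone allocations are exactly the vectors
\begin{equation}
\label{eq:form}
Y_i=g_i^h(R)+c_i,\qquad\text{with }h\in\M,\ c\in\R^n,\text{ and }\sum_{i=1}^nc_i=\us.
\end{equation}
\end{lemma}

\begin{proof}
Every such vector is clearly a comonotone allocation. Conversely, take a comonotone allocation. On an event $\Omega_0$ of probability one, the increments $Y_i(\omega)-Y_i(\omega')$ have a common sign and add up to $S(\omega)-S(\omega')$. Hence $Y_i=f_i(S)$ on $\Omega_0$, where the $f_i$ are non-decreasing on $S(\Omega_0)$ and sum to the identity. In particular, they are 1-Lipschitz. These properties persist if we extend the $f_i$ by continuity to the closure of $S(\Omega_0)$, affinely across its bounded gaps, and with slope $1/n$ on the two remaining half-lines. Take $c_i:=f_i(\us)$ and $h_i(x):=f_i'(\us+x)$, with $h:=(1/n,\ldots,1/n)$ on the null set where some derivative does not exist.
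\end{proof}

\begin{lemma}
\label{lem:layers}
For every $h\in\M$, $i\in\N$, and distortion $T$, we have $\int g_i^h(R)\,dT\circ\Pr=\int_0^mT(p(x))\,h_i(x)\,dx$. Consequently,
\begin{equation}
\label{eq:utility}
U_i\big(g_i^h(R)\big)=\inf_{T\in\T_i}\int_0^mT(p(x))\,h_i(x)\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Write $g:=g_i^h$, and let $q(t):=\max\{x\in[0,m]:g(x)\le t\}$ for $0\le t<g(m)$. For $x\in[0,m]$, we have $q(t)<x$ if and only if $t<g(x)$. Thus $\{g(R)>t\}=\{R>q(t)\}$, and $q$ carries Lebesgue measure on $[0,g(m))$ to the measure $h_i(x)\,dx$ on $[0,m]$. Therefore
\[
\int g(R)\,dT\circ\Pr=\int_0^{g(m)}T\big(p(q(t))\big)\,dt=\int_0^mT(p(x))\,h_i(x)\,dx.
\]
Since $g(R)$ is comonotone with $S$, Assumption \ref{as:rep} gives \eqref{eq:utility}.
\end{proof}

\begin{lemma}
\label{lem:welfare}
An IR allocation $\{Y_i^*\}_{i=1}^n$ of the form \eqref{eq:form}, with shares $h^*$, is CPO if and only if $h^*$ maximizes $W$ over $\M$.
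\end{lemma}

\begin{proof}
The total utility of \eqref{eq:form} is $W(h)+\us$, so a comonotone Pareto improvement raises $W$. Conversely, suppose that $\delta:=W(h)-W(h^*)>0$ for some $h\in\M$. The constants $c_i:=U_i(Y_i^*)-U_i(g_i^h(R))+\delta/n$ add up to $\us$. The allocation $\{g_i^h(R)+c_i\}_{i=1}^n$ gives agent $i$ the utility $U_i(Y_i^*)+\delta/n$, so it is a comonotone IR improvement.
\end{proof}

\section{Characterization of Comonotone Pareto Optima}
\label{sec:main}

\subsection{The Main Result}

For $\bT=(T_1,\ldots,T_n)\in\T:=\prod_{i=1}^n\T_i$, define
\[
\Psi(\bT):=\int_0^\infty\max_{i\in\N}T_i(p(x))\,dx,\qquad
L_{x,\bT}:=\Big\{i\in\N:T_i(p(x))=\max_{j\in\N}T_j(p(x))\Big\},
\]
and let $V:=\inf_{\T}\Psi$. The integrand of $\Psi$ vanishes for $x\ge m$.

\begin{theorem}[Ghossoub and Zhu]
\label{thm:main}
Let Assumption \ref{as:rep} hold. In particular, each $U_i$ may be any law-invariant positively homogeneous monetary utility, with any representing set $\T_i$ as in that assumption. Then:
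\begin{enumerate}[label=(\roman*)]
\item The function $\Psi$ attains its minimum over $\T$.
\item Every CPO allocation can be written as
\[
Y_i^*=g_i^*(S-\us)+c_i^*,\qquad g_i^*(x)=\int_0^xh_i^*(z)\,dz,
\]
where $h^*\in\M$, the constants $c_i^*$ add up to $\us$ and make the allocation IR, and the following holds. For each minimizer $\bT^*$ of $\Psi$, and for almost every $x\in\R_+$,
\begin{equation}
\label{eq:rule}
\sum_{i\in L_{x,\bT^*}}h_i^*(x)=1\qquad\text{and}\qquad\sum_{i\in\N\setminus L_{x,\bT^*}}h_i^*(x)=0.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Logit Sharing}

It is immediate from \eqref{eq:utility} that $W\le V$ on $\M$. The substance of the theorem is that $W$ comes arbitrarily close to $V$. One might try to minimize $\Psi$ and hand each layer to an agent in $L_{x,\bT^*}$. This can fail when there are ties, because $T_i^*$ need not be the worst case for the position that agent $i$ receives \citep[see][Appendix B]{GZ}. Smoothing the maximum removes the difficulty. For $k>0$, let
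\[
F_k(a):=\frac1k\log\sum_{j=1}^ne^{ka_j}\quad(a\in\R^n),\qquad
\Psi_k(\bT):=\int_0^mF_k\big(T_1(p(x)),\ldots,T_n(p(x))\big)\,dx.
\]
The partial derivatives of $F_k$ are positive and add up to one, so they can serve as shares.

\begin{proposition}
\label{prop:logit}
Under Assumption \ref{as:rep}, for each $k>0$, the function $\Psi_k$ has a minimizer $\bT^k\in\T$. The logit shares
\[
h_i^k(x):=\frac{e^{k\,T_i^k(p(x))}}{\sum_{j=1}^ne^{k\,T_j^k(p(x))}}
\]
define an element of $\M$, and
\[
W(h^k)\ge V-\frac{m\log n}{k}.
\]
\end{proposition}

\subsection{Comparison with the Minimax Proof}

Both proofs use the reductions of Section \ref{sec:comonotone} and Helly's theorem. The original proof of part (ii) then needs the following:
\begin{itemize}
\item compactness of the set of sharing rules, from the Arzel\`a--Ascoli theorem;
\item continuity of the payoff of the game in each argument, in two different topologies;
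\item Sion's theorem, in a sequential form justified by inspecting the proof of \citet{komiya};
\item the existence theorem of \citet{FS} and the saddle-point property of optimal strategies;
\item the solution of the sharing problem for fixed distortions.
\end{itemize}
One could shorten this list by citing another minimax or separation theorem, but the equality $\sup_{\M}W=V$ would still rest on the cited result. Here that equality is proved outright, from one derivative and the bound $\log n$ on the entropy of a probability vector. The allocations $h^k$ are explicit in terms of $\bT^k$, and we never need them to converge.

\section{Conclusion}
\label{sec:conclusion}

For bounded endowments and law-invariant positively homogeneous monetary utilities, the layer rule of Ghossoub and Zhu follows from the first-order condition of a smooth convex minimization problem. The same problem yields a comonotone allocation whose total utility is within $(m\log n)/k$ of the comonotone optimum. Beyond translation invariance, the argument uses only the convexity and sequential closedness of the representing sets of distortions.

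\appendix

\section{Proofs of the Main Results}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main} (i)}
\label{app:existence}

We use Helly's selection theorem: every sequence of non-decreasing maps $[0,1]\to[0,1]$ has a subsequence that converges at every point \citep[e.g.,][pp.~165--166]{doob}. Let $F:[0,1]^n\to\R$ be continuous, and take a minimizing sequence in $\T$ for
\[
\bT\mapsto\int_0^mF\big(T_1(p(x)),\ldots,T_n(p(x))\big)\,dx.
\]
By Helly's theorem, applied to each coordinate in turn, a subsequence converges pointwise. Its limit belongs to $\T$ by Assumption \ref{as:rep}, and is a minimizer by bounded convergence. The choice $F(a)=\max_ia_i$ gives (i).\qed

\subsection{Proof of Proposition \ref{prop:logit}}

A minimizer $\bT^k$ exists by Subsection \ref{app:existence} with $F=F_k$. Write $a_i(x):=T_i^k(p(x))$ and $h:=h^k$. Then $h\in\M$, and $h_i(x)=\partial_iF_k(a(x))$.

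Fix $i\in\N$ and $T\in\T_i$, and replace $T_i^k$ by $(1-t)\,T_i^k+t\,T\in\T_i$, where $t\in[0,1]$. This cannot lower $\Psi_k$, so the right derivative at $t=0$ is non-negative. The $t$-derivative of the integrand is bounded by $1$, so we may differentiate under the integral sign, and we obtain
\[
\int_0^m\big[T(p(x))-a_i(x)\big]\,h_i(x)\,dx\ge0.
\]
As $T\in\T_i$ was arbitrary, $T_i^k$ attains the infimum in \eqref{eq:utility}. Summing over the agents gives
\begin{equation}
\label{eq:exact}
W(h)=\int_0^m\sum_{i=1}^na_i(x)\,h_i(x)\,dx.
\end{equation}
At each $x$, we have $a_j-a_i=\frac1k\log(h_j/h_i)\le\frac1k\log(1/h_i)$ for all $i,j$. Hence, by concavity of the logarithm,
\[
\max_{j\in\N}a_j-\sum_{i=1}^na_ih_i\ \le\ \frac1k\sum_{i=1}^nh_i\log\frac1{h_i}\ \le\ \frac{\log n}{k}.
\]
Integrating over $[0,m]$ and using \eqref{eq:exact}, we find that
\[
W(h)\ge\Psi(\bT^k)-\frac{m\log n}{k}\ge V-\frac{m\log n}{k}.\tag*{\qed}
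\]

\subsection{Proof of Theorem \ref{thm:main} (ii)}

Let $\{Y_i^*\}_{i=1}^n$ be CPO. It is IR by definition, and Lemma \ref{lem:shares} puts it in the stated form, with shares $h^*$ and constants $c^*$. By Lemma \ref{lem:welfare} and Proposition \ref{prop:logit}, we have $W(h^*)\ge V-(m\log n)/k$ for every $k>0$, so $W(h^*)\ge V$.

Now let $\bT^*$ be any minimizer of $\Psi$, and write $a_i^*(x):=T_i^*(p(x))$. By \eqref{eq:utility},
\begin{equation}
\label{eq:chain}
V\ \le\ W(h^*)\ \le\ \int_0^m\sum_{i=1}^na_i^*h_i^*\,dx\ \le\ \int_0^m\max_{j\in\N}a_j^*\,dx\ =\ V.
\end{equation}
Equality therefore holds throughout, and the non-negative function $\sum_{i}h_i^*\,(\max_ja_j^*-a_i^*)$ vanishes almost everywhere on $[0,m]$. It also vanishes for $x>m$, where every $a_i^*$ is zero. Thus, for almost every $x\in\R_+$, we have $h_i^*(x)=0$ whenever $i\notin L_{x,\bT^*}$. Since the shares add up to one, this is \eqref{eq:rule}.\qed

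\begin{remark}
The chain \eqref{eq:chain} also shows what must be added to \eqref{eq:rule} to make it sufficient. Its last two inequalities hold for all shares in $\M$, so $\sup_{\M}W=V$ by Proposition \ref{prop:logit}. By Lemma \ref{lem:welfare}, a comonotone IR allocation is CPO exactly when both are equalities. For any one minimizer $\bT^*$, this means that \eqref{eq:rule} holds almost everywhere and that $U_i(Y_i^*)=\int Y_i^*\,dT_i^*\circ\Pr$ for each $i\in\N$. These are the usual saddle-point conditions.
\end{remark}

\end{document}
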